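\documentclass[runningheads]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath, amsfonts, amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\title{Dynamic Equilibria of Closed Resource Allocation Games:\\ A Turnpike Theorem and Its Failure under Sunspots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Dynamic Equilibria of Closed Resource Allocation Games}
\institute{}
\maketitle

\begin{abstract}
Do the queues formed by a fixed population of selfish players settle down? We study closed nonatomic resource allocation games played in real time, with first-in-first-out queues and players who discount at rate $\rho$. Rewards are nonnegative, durations are bounded, and each player type controls a finite communicating decision process.

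For any fixed game, with any number of types, we prove that equilibria exist and that in every one of them the delays and the activity rates are, on average over $[0,T]$, within $O((\rho+1/T)^{1/8})$ of the stationary equilibria. Thus a concave program determines what patient players earn, and stationarity need not be assumed.

The conclusion fails if the players can watch a coin which has no effect on rewards or resources. For every $K$ we give a game with a single type in which, as $\rho\to0$, all equilibria without the coin become optimal, while an exact equilibrium with the coin loses a factor of at least $K$. For patient players of one type, the price of anarchy is 2 without public signals and is linear in the number of resources with them.
\end{abstract}

\section{Introduction}

A ride-hailing driver or a crowd worker repeats one cycle many times: she picks an activity, waits for the resources it needs, performs it and is paid. Courcoubetis and Dimakis~\cite{cd} modelled such systems as closed nonatomic resource allocation games. They showed that the equilibria solve a concave program, that each player type has a unique equilibrium reward, and that with one type at least half of the optimal reward is attained. Their equilibria are stationary by definition. Actual queues rise and fall with past decisions, and players who foresee this will react to it. It is therefore not clear that the stationary theory describes the sequential game.

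To see what can go wrong, let a unit mass of players go round a cycle of ten servers of unit rate. Travel times are negligible and each lap earns a reward. In the stationary state all servers are busy and a lap takes about one unit of time. Suppose instead that after each server the players pause until the last of them is through, and then move on as a convoy. Only one server is busy at a time, and a lap takes about ten units. A lone player who refuses to pause soon reaches the tail of the convoy, which she cannot overtake. She gains about one lap over the whole future, and nothing in time average. If anything removes such patterns, it must be a preference for earlier rewards. We ask whether an arbitrarily weak preference is enough.

We show that the answer depends on whether the players share a source of randomness. The players maximize nonnegative rewards discounted at rate $\rho$, the queues are first-in-first-out (FIFO), and the game is fixed as $\rho\to0$. The remaining assumptions are in Section~\ref{sec:model}.

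Without shared randomness the answer is yes. By Theorem~\ref{thm:main}, when $\rho$ is small \emph{every} equilibrium spends most of its time near the set of stationary equilibria. This turnpike property holds for any network, any number of types, and random or deterministic transitions and durations. In particular all equilibrium payoffs converge to those computed in~\cite{cd}.

With a public coin the answer is no. Equilibria which depend on such an irrelevant signal are called sunspot equilibria~\cite{cass}. In a one-shot game a public coin can only select among the equilibria that exist without it, so one might expect it to be harmless when these all have nearly the same payoff. Theorem~\ref{thm:sunspot} shows that here it can destroy almost all of the reward, even if the stationary equilibrium is optimal and has no queues. The coin may show the same side with probability $1-O(\rho)$. So the bound 2 of~\cite{cd} extends to all nonstationary equilibria of patient players but not to correlated play, unlike the bounds for one-shot congestion games obtained by smoothness~\cite{roughgarden}.

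The closest convergence results concern open networks of FIFO fluid queues~\cite{vickrey} with one source, one sink and identical travellers. Cominetti, Correa and Olver~\cite{cco} proved that equilibria reach a steady state, Olver, Sering and Vargas Koch~\cite{osv} included overloaded networks, and Graf, Ritter and Vargas Koch~\cite{grv} included tolls. Their potentials are built on a common reference time, measured at the source or at the sink. With several types and random transitions there is no such reference time. For nonstrategic customers, convergence was proved by entropy methods by Bramson~\cite{bramson} for open FIFO networks, and by Anselmi, D'Auria and Walton~\cite{adw} for closed processor-sharing networks. Classical turnpike theorems for mean field games, such as~\cite{cllp}, need a monotone interaction through costs, whereas our players interact through the duration of their actions. For closed games, \cite{ldc} studies stationary equilibria under discounting, and \cite{lwc} studies myopic best responses in ride-hailing with three locations.

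Our proof follows the marginal value of time along a player's trajectory. A growing queue magnifies a small head start and a shrinking queue reduces it. More players join a queue while it grows than while it shrinks, so persistent fluctuations would magnify a typical head start exponentially. But under FIFO the value of a head start is bounded. The entropy which measures this effect is the one in~\cite{bramson}. Logarithms of derivatives of arrival times, summed along the flow, and averaging over long intervals are also used in~\cite{grv}. The sunspot construction rests on the value of waiting for news before an irreversible choice, an effect known from investment theory~\cite{bernanke}.

Section~\ref{sec:model} defines the game and Section~\ref{sec:examples} gives examples. The results are stated and proved in Section~\ref{sec:results} and discussed in Section~\ref{sec:discussion}.

\section{A Resource Allocation Game in Real Time}
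\label{sec:model}

There is a mass $d_l>0$ of players of type $l=1,\ldots,L$, and $d=\sum_l d_l$. Type $l$ has a finite set of states $S_l$, and $S$ is the disjoint union of these sets. There are $J$ activities, and activity $j$ is available in one state $s(j)$. There are $I$ resources. As in~\cite{cd}, resource $i$ is a booth which issues tickets at rate $b_i>0$. Unclaimed tickets are lost.

Each activity needs either one ticket or none (see Section~\ref{sec:general} for general requirements). Let $A=(a_{ij})$, where $a_{ij}=1$ if $j$ needs a ticket from booth $i$ and $a_{ij}=0$ otherwise. A player who starts $j$ first queues for its ticket, if there is one. She then works for a time $\tau$, receives the reward $c_j$, and becomes free in a state $s'$ of her type. The pair $(s',\tau)$ is drawn independently of the past from a law which depends on $j$. Let $p_{js}$ be the probability that $s'=s$, and let $t_j$ be the mean of $\tau$.

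\begin{assumption}[Rewards]
\label{as:rewards}
All $c_j\geq0$, and every type has an activity with $c_j>0$. Every state of a type can be reached from every state of that type, with positive probability, by some sequence of activities.
\end{assumption}

\begin{assumption}[Durations]
\label{as:durations}
There are $0<\tau_{\min}\leq\tau_{\max}<\infty$ such that each activity either has $\tau\in[\tau_{\min},\tau_{\max}]$ or is \emph{instantaneous}, i.e., has $\tau=0$. The states can be numbered $1,\ldots,|S|$ so that instantaneous activities always lead to a higher state.
\end{assumption}

Both assumptions hold throughout. The second bounds the number of activities a player can start in a unit of time.

A \emph{circulation} is a vector $x\in\mathbb{R}_+^J$ with $Hx=0$, where $(Hx)_s=\sum_{j:s(j)=s}x_j-\sum_jx_jp_{js}$. We write $x_l$ for $x$ with the coordinates of all types other than $l$ set to zero. By Assumption~\ref{as:durations}, $t\cdot y>0$ for every circulation $y\neq0$. Under constant delays $\delta\in\mathbb{R}_+^I$ at the booths, the best long-run reward rate of a type $l$ player is
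\begin{equation*}
\gamma_l(\delta)=\max\left\{\frac{c\cdot y}{(t+A^\top\delta)\cdot y}\;:\;y=y_l\neq0\text{ is a circulation}\right\},
\end{equation*}
see~\cite{puterman}. It is positive by Assumption~\ref{as:rewards}. In this notation the equilibria of~\cite{cd} are as follows.

\begin{definition}
\label{def:stationary}
A pair $(x,\delta)\geq0$ is a \emph{stationary equilibrium} if $Hx=0$, $Ax\leq b$, $\delta\cdot(b-Ax)=0$, and for every $l$,
\begin{equation*}
(t+A^\top\delta)\cdot x_l=d_l,\qquad c\cdot x_l=d_l\gamma_l(\delta).
\end{equation*}
\end{definition}

By \cite[Theorem~1 and Corollary~1]{cd}, stationary equilibria exist. Their rates form the convex set $X^o$ of solutions of
\begin{equation}
\label{eq:program}
\max\ \sum_ld_l\log(c\cdot x_l)-t\cdot x\quad\text{such that } Ax\leq b,\ Hx=0,\ x\geq0,
\end{equation}
and their delays form the set $D^o$ of optimal multipliers of $Ax\leq b$. The reward rate $\gamma_l^o=c\cdot x_l/d_l$ is the same in all of them.

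We now let the delays vary with the time $\theta\geq0$. The queues are initially empty. The players enter during $[0,1]$, at state $s$ with an arbitrary bounded density $\mu_s(\theta)$, and never leave. If players arrive at booth $i$ at a locally integrable rate $f_i(\theta)$, the FIFO delay is
\begin{equation}
\label{eq:queue}
\delta_i(\theta)=\frac1{b_i}\max_{0\leq\theta'\leq\theta}\int_{\theta'}^{\theta}\left(f_i(r)-b_i\right)dr,
\end{equation}
and a player who arrives at $\theta$ leaves at $\Lambda_i(\theta)=\theta+\delta_i(\theta)$. We use the standard properties of this queue, see e.g.~\cite{ccl}. The function $\Lambda_i$ is nondecreasing and locally absolutely continuous, players leave at rate at most $b_i$, and the waiting mass is $b_i\delta_i(\theta)$. Almost everywhere,
\begin{equation}
\label{eq:slope}
\Lambda_i'=f_i/b_i\ \text{ where }\delta_i>0,\qquad \Lambda_i'=1\ \text{ where }\delta_i=0.
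\end{equation}
For an activity $j$, we write $\Lambda^j$ for the map of its booth, or for the identity if $j$ needs no ticket.

Whenever a player is free, she may pause for any finite time and then starts an available activity. A \emph{strategy} makes these choices measurably, from her own history and private randomization. Because of the randomization, one strategy can describe a population whose members behave differently. Given $\delta(\cdot)$, a strategy determines the law of the trajectory of a randomly chosen player, and masses are $d$ times expectations under this law.

\begin{definition}
\label{def:dynamic}
A \emph{dynamic equilibrium} with discount rate $\rho>0$ consists of delays $\delta(\cdot)$ and a strategy such that:
\begin{enumerate}
\item the arrivals at each booth $i$ have a density $f_i$, and \eqref{eq:queue} holds;
\item given $\delta(\cdot)$, the strategy maximizes the expected sum of rewards, where a reward paid at time $\theta$ has weight $e^{-\rho\theta}$.
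\end{enumerate}
\end{definition}

\begin{definition}
\label{def:sunspot}
Let independent coins be tossed in public at fixed times. In a \emph{sunspot equilibrium} the delays and the choices at time $\theta$ may depend on the coins tossed up to $\theta$. Condition~1 holds for every outcome of the coins. Condition~2 holds among all such strategies, with the expectation taken also over the coins.
\end{definition}

In both cases the players can compute the present state of all queues, so observing the queues would not help them. The \emph{payoff} of type $l$ is $\rho$ times the expected discounted reward of a type $l$ player.

\section{Examples}
\label{sec:examples}

\subsection{Ride-hailing}

Let the states be the regions of a city, and let the tickets of booth $i$ be the customers who appear in region $i$. A driver may drive empty to another region, or join the local queue and carry a customer to a random destination. The trip time may depend on the destination, and she is paid the mean fare of the region of origin. Drivers of different types may differ in fares and speeds. This is the ride-hailing model of~\cite{cd} played in real time. By Theorem~\ref{thm:main}, in a dynamic equilibrium with steady demand, patient drivers do not sustain waves of long and short queues.

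\subsection{General Linear Games}
\label{sec:general}

The games of~\cite{cd} allow arbitrary homogeneous balance constraints and arbitrary requirements $a_{ij}\geq0$. Every such game with nonnegative rewards and positive durations, in which each type can earn a positive reward, has a real-time version of the above form. Give each type a home state. For each generator $y$ of the cone defined by its balance constraints, add an instantaneous activity at home. It draws an original activity $j$ with probability proportional to $y_j$, and rounds each $a_{ij}$ at random to an adjacent integer, preserving the mean. The player collects that many tickets in a chain of instantaneous activities, performs $j$, and returns home. Circulations correspond to nonnegative combinations of the generators, with the same reward, working time and resource use. Hence the stationary equilibria are those of the original game.

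\subsection{Two Depots}
\label{sec:depots}

The next game is used in Theorem~\ref{thm:sunspot}. Let $P\geq400$ be a multiple of 4. There is one type, of mass 48, and there are two distinguished states, called depots 0 and 1. A mass of 24 enters each depot uniformly during $[0,1]$. Each depot has two \emph{rings}. A ring consists of $q=2P$ booths of unit rate, numbered modulo $q$, so $I=8P$. A player at a depot has the following options.
\begin{itemize}
\item A \emph{job} on either ring of her depot. She travels to the chosen ring in a time $U$ which is uniform on $[1,49]$. She collects tickets from its booths $1,\ldots,q,1,\ldots,q$, in this order, in $2q$ instantaneous activities. She then works for 49 time units, receives reward 1, and is back at the depot.
\item An \emph{errand} to any of the $I$ booths. She collects a ticket and is back one time unit later, with no reward.
\item A \emph{transfer} to the other depot, which takes time $P$ and has no reward.
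\end{itemize}
Assumptions~\ref{as:rewards} and~\ref{as:durations} hold. A job takes 74 time units on average if there is no waiting. If the players do only jobs and split evenly among the four rings, each booth has load $24/74<1$. This is a stationary equilibrium with no queues. It has $\gamma^o=1/74$, and it is optimal.

\section{Main Results}
\label{sec:results}

The letter $C$ denotes positive constants which depend on the game, including the entry densities. They never depend on $\rho$, on time, or on the equilibrium.

\subsection{Equilibrium}

Fix delays of the form~\eqref{eq:queue}. Let $V_s(\theta)$ be the largest expected reward, discounted to time 0, of a player who is free in state $s$ at time $\theta$. Since she may pause, $V_s$ is nonincreasing. Then so is
\begin{equation*}
Q_j(\theta)=\E\left[c_je^{-\rho\theta'}+V_{s'}(\theta')\right],\qquad\theta'=\Lambda^j(\theta)+\tau.
\end{equation*}
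Pausing therefore brings no gain, and the dynamic programming equation is
\begin{equation}
\label{eq:bellman}
V_s(\theta)=\max_{j:s(j)=s}Q_j(\theta).
\end{equation}
By Assumption~\ref{as:durations}, the discounted reward after the $n$-th activity tends to zero as $n\to\infty$, uniformly in the delays and the starting time. So $V$ is the uniform limit of value iteration started from zero. It follows that $V$ is continuous, and that it converges locally uniformly when the delays do.

The existence proof uses weak compactness of flows, as do those for open networks in~\cite{meunier,ccl}.

\begin{proposition}
\label{prop:exist}
A dynamic equilibrium exists for every $\rho>0$.
\end{proposition}
\begin{proof}
Number the states as in Assumption~\ref{as:durations}. Let $B$ bound all $\mu_s$ and $b_i$, choose $\lambda$ with $(2J)^{|S|}\leq e^{\lambda\tau_{\min}}$, and put $B_s(\theta)=B(2J)^se^{\lambda\theta}$. Let $\mathcal K$ be the set of measurable starting rates $x(\cdot)$ with $0\leq x_j\leq B_{s(j)}$. It is convex, compact and metrizable under weak $L^2$ convergence on bounded intervals.

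For $x\in\mathcal K$ define $\delta$ by~\eqref{eq:queue} with $f=Ax$, and define $V$ and $Q$ from $\delta$. Let $m_s$ be the rate at which players become free in $s$. It is $\mu_s$ plus the images of the measures $x_j(\theta)d\theta$ under $\theta\mapsto\Lambda^j(\theta)+\tau$, on the event $s'=s$. The image of $x_j$ under $\Lambda^j$ has density at most $B_{s(j)}$, because booths release players at rate at most $B$. An instantaneous activity therefore contributes at most $B_{s-1}$ to $m_s$, and any other activity at most $B_0$. Hence $m_s\leq(J+1)B_{s-1}\leq B_s$.

Let $\Gamma(x)$ be the set of $\hat x\geq0$ such that $\sum_{j:s(j)=s}\hat x_j=m_s$ and $\hat x_j(V_{s(j)}-Q_j)=0$ almost everywhere, for all $s$ and $j$. It is a nonempty convex subset of $\mathcal K$. If $x^k\to x$ in $\mathcal K$, the cumulative arrivals converge locally uniformly, and hence so do $\delta$, $V$ and $Q$. Then $m_s^k\to m_s$ when tested against continuous functions of compact support. Both conditions defining $\Gamma$ pass to the limit, so $\Gamma$ has a closed graph. By the Kakutani--Fan--Glicksberg theorem~\cite{glicksberg} there is an $x\in\Gamma(x)$.

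Let a player who is free in $s$ at time $\theta$ start $j$ at once with probability $x_j(\theta)/m_s(\theta)$. Where $m_s=0$, and on the exceptional null set, let her start any maximizer of~\eqref{eq:bellman}. This strategy is optimal. The starting rates it induces solve the same linear renewal equation as $x$. The solution is unique, because any $|S|$ consecutive activities take time at least $\tau_{\min}$. So the strategy induces $x$, and condition~1 holds. \qed
\end{proof}

\subsection{Convergence}

\begin{theorem}
\label{thm:main}
Fix a game satisfying Assumptions~\ref{as:rewards} and~\ref{as:durations}. Take any $\rho>0$, any dynamic equilibrium and any $T\geq1$, and put $\epsilon=\rho+1/T$. Let $\bar x(T)$ be the vector of average rates at which the activities are started during $[0,T]$. Then
\begin{equation*}
\frac1T\int_0^T|\delta'(\theta)|\,d\theta\leq C\epsilon^{1/2},\qquad
\frac1T\int_0^T\dist(\delta(\theta),D^o)\,d\theta\leq C\epsilon^{1/8},\qquad
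\dist(\bar x(T),X^o)\leq C\epsilon^{1/8}.
\end{equation*}
For $\rho\leq1$, the payoff of each type $l$ is within $C\rho^{1/8}$ of $\gamma_l^o$.
\end{theorem}

Here $|\cdot|$ is the $\ell_1$ norm. Lemmas~\ref{lem:value}--\ref{lem:entropy} show that the delays vary slowly. Lemmas~\ref{lem:static} and~\ref{lem:window} show that slowly varying delays are close to $D^o$.

Fix a dynamic equilibrium. The waiting mass is at most $d$, so $\delta_i\leq d/b_i$. Every activity, with its wait, therefore lasts at most $\Delta=1+\tau_{\max}+\max_id/b_i$.

\begin{lemma}
\label{lem:value}
For states $s,s'$ of the same type and $0\leq\theta\leq\theta'$,
\begin{equation}
\label{eq:span}
|V_s(\theta)-V_{s'}(\theta')|\leq C(1+\theta'-\theta)e^{-\rho\theta}.
\end{equation}
There are constants $h_1,\rho_0>0$ such that, if $\rho\leq\rho_0$, also
\begin{equation}
\label{eq:growth}
V_s(\theta)-V_{s'}(\theta+h_1)\geq e^{-\rho\theta}.
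\end{equation}
\end{lemma}
\begin{proof}
Let $M(\theta)$ and $m(\theta)$ be the largest and the smallest $V_s(\theta)$ over the states of the type. Separating the activities started before $\theta+h$ from the rest gives, for any $h\geq0$,
\begin{equation}
\label{eq:M}
0\leq M(\theta)-M(\theta+h)\leq C(1+h)e^{-\rho\theta}.
\end{equation}
Now take $h=|S|\Delta$. By Assumption~\ref{as:rewards}, a player can reach any given state in fewer than $|S|$ activities, with probability at least a constant $\alpha>0$. She aims at a state which attains $M(\theta+h)$, and continues optimally as soon as she succeeds or fails. This happens by time $\theta+h$. As values are nonincreasing,
\begin{equation*}
m(\theta)\geq\alpha M(\theta+h)+(1-\alpha)m(\theta+h).
\end{equation*}
Hence $(M-m)(\theta)\leq Ce^{-\rho\theta}+(1-\alpha)(M-m)(\theta+h)$. Since $V$ is bounded, iteration gives $(M-m)(\theta)\leq Ce^{-\rho\theta}$. With~\eqref{eq:M} this proves~\eqref{eq:span}.

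If she aims at a rewarded activity instead, we get $m(\theta)\geq\alpha'e^{-\rho(\theta+h)}+m(\theta+h)$ for a constant $\alpha'>0$. So for integers $k$ with $\rho kh\leq1$,
\begin{equation*}
m(\theta)-M(\theta+kh)\geq(k\alpha'/e-C)e^{-\rho\theta}.
\end{equation*}
Choose $k$ with $k\alpha'/e\geq C+1$, and let $h_1=kh$ and $\rho_0=1/h_1$. \qed
\end{proof}

Consider a randomly chosen player. For $n=0,1,\ldots$, she becomes free in state $s_n$ at time $\eta_n$ and starts activity $j_n$ at time $\theta_n\geq\eta_n$. Put
\begin{equation*}
Y_n=(\Lambda^{j_n})'(\theta_n),\qquad\Pi_n=Y_0Y_1\cdots Y_n.
\end{equation*}
The arrivals at booth $i$ have density $f_i$, so by~\eqref{eq:slope} every $Y_n$ exists and is positive almost surely. The product $\Pi_n$ is the factor by which the queues magnify an infinitesimal head start.

\begin{lemma}
\label{lem:marginal}
Almost surely the player never pauses, and
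\begin{equation}
\label{eq:marginal}
\rho\,\E\sum_{n\geq0}c_{j_n}e^{-\rho\theta_{n+1}}\Pi_n\leq C.
\end{equation}
\end{lemma}
\begin{proof}
The loss of a strategy relative to $V$ is the expected sum of the nonnegative terms $V_{s_n}(\eta_n)-Q_{j_n}(\theta_n)$. So almost surely
\begin{equation}
\label{eq:tight}
V_{s_n}(\eta_n)=V_{s_n}(\theta_n)=Q_{j_n}(\theta_n),
\end{equation}
and this is her conditional expected reward from then on. Define the marginal value of time
\begin{equation*}
u_s(\theta)=\liminf_{h\downarrow0}\frac{V_s(\theta-h)-V_s(\theta)}h\in[0,\infty].
\end{equation*}
By~\eqref{eq:bellman} and~\eqref{eq:tight}, $V_{s_n}(\theta_n-h)-V_{s_n}(\theta_n)\geq Q_{j_n}(\theta_n-h)-Q_{j_n}(\theta_n)$. Starting $j_n$ earlier by $h$ makes it end earlier by $Y_nh+o(h)$. All differences involved are nonnegative, so Fatou's lemma gives
\begin{equation}
\label{eq:envelope}
u_{s_n}(\theta_n)\geq Y_n\,\E_n\left[\rho c_{j_n}e^{-\rho\eta_{n+1}}+u_{s_{n+1}}(\eta_{n+1})\right],
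\end{equation}
where $\E_n$ conditions on her history up to the start of $j_n$.

Let $Z_n$ be the event $u_{s_n}(\theta_n)=0$. If she pauses before $j_n$, then $V_{s_n}$ is constant on $[\eta_n,\theta_n]$, so $Z_n$ occurs. On $Z_n$, \eqref{eq:envelope} forces $c_{j_n}=0$ and $u_{s_{n+1}}(\eta_{n+1})=0$ almost surely. Then $Z_{n+1}$ occurs, whether or not she pauses again. So on $Z_n$ she is never rewarded again. As $V>0$, the event $Z_n$ has probability zero, and $\eta_n=\theta_n$ almost surely.

Iterating~\eqref{eq:envelope} now bounds the left side of~\eqref{eq:marginal} by $\E\,u_{s_0}(\theta_0)$. A nonincreasing function is differentiable almost everywhere, and $\int_0^1u_s\leq V_s(0)-V_s(1)$. This is at most $C$ by~\eqref{eq:span}. The entry densities are bounded, so $\E\,u_{s_0}(\theta_0)\leq C$. \qed
\end{proof}

Let $\varphi(y)=y\log y-y+1$, which is nonnegative and vanishes only at $y=1$. We measure the fluctuation of the queues up to time $T$ by the nondecreasing function
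\begin{equation*}
\mathcal E(T)=\sum_ib_i\int_0^T\varphi\left(\Lambda_i'(\theta)\right)d\theta.
\end{equation*}

\begin{lemma}
\label{lem:entropy}
If $\rho\leq\rho_0$, then $\mathcal E(T)\leq d\rho T+C$ for all $T\geq0$.
\end{lemma}
\begin{proof}
For $\theta\geq0$, let $\nu=\nu(\theta)$ be the first $n$ with $\theta_n>\theta$ and $c_{j_n}>0$. We first bound $\theta_\nu$. Given her history up to the moment she becomes free at $\theta_n$, the activities she goes on to start before $\theta_n+h_1$ have expected discounted reward at least $e^{-\rho\theta_n}$, by~\eqref{eq:tight} and~\eqref{eq:growth}. That reward never exceeds $Ce^{-\rho\theta_n}$. So one of these activities is rewarded with conditional probability at least $1/C$. Applying this repeatedly gives, for a constant $\zeta\in(0,1)$,
\begin{equation}
\label{eq:tail}
\Pr(\theta_\nu>\theta+k)\leq C\zeta^k\quad(k\geq0),\qquad\E[\theta_{\nu+1}-\theta]\leq C.
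\end{equation}

Next we bound $\E\log\Pi_\nu$ from below. By~\eqref{eq:slope}, for any interval $\mathcal I$ and any measurable $g\geq0$ with $g(1)=0$,
\begin{equation}
\label{eq:bias}
d\,\E\sum_{n:\theta_n\in\mathcal I}g(Y_n)=\sum_i\int_{\mathcal I}f_i\,g(\Lambda_i')=\sum_ib_i\int_{\mathcal I}\Lambda_i'\,g(\Lambda_i').
\end{equation}
Apply this to the positive part $\log^+$ and the negative part $\log^-$ of the logarithm. The second integral is finite, since $y\log^-y$ is bounded. As $\int_0^\theta(\Lambda_i'-1)=\delta_i(\theta)$, we get
\begin{equation}
\label{eq:before}
d\,\E\sum_{n:\theta_n\leq\theta}\log Y_n=\mathcal E(\theta)+b\cdot\delta(\theta)\geq\mathcal E(\theta).
\end{equation}
Let $N_k$ be the sum of $\log^-Y_n$ over those $n$ with $\theta_n\in(\theta+k,\theta+k+1]$. It has at most $C$ terms, and $y(\log^-y)^2$ is bounded, so $\E N_k^2\leq C$ by~\eqref{eq:bias}. The Cauchy--Schwarz inequality and~\eqref{eq:tail} give
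\begin{equation*}
\E\sum_{n\leq\nu:\,\theta_n>\theta}\log^-Y_n\leq\sum_{k\geq0}\E\left[N_k\mathbf 1\{\theta_\nu>\theta+k\}\right]\leq C\sum_{k\geq0}\zeta^{k/2}\leq C.
\end{equation*}
Together with~\eqref{eq:before}, this yields
\begin{equation}
\label{eq:log}
\E\log\Pi_{\nu(\theta)}\geq\mathcal E(\theta)/d-C.
\end{equation}

It remains to compare this with~\eqref{eq:marginal}. For each $n$, the set $\{\theta:\nu(\theta)=n\}$ is empty unless $c_{j_n}>0$. It lies in $[0,\theta_{n+1}]$, so the integral of $e^{-(\theta_{n+1}-\theta)}$ over it is at most 1. Since the positive rewards are bounded away from zero, \eqref{eq:marginal} implies
\begin{equation*}
C\geq\rho\int_0^\infty\E\left[e^{-\rho\theta}\,e^{-(1+\rho)(\theta_{\nu(\theta)+1}-\theta)}\,\Pi_{\nu(\theta)}\right]d\theta.
\end{equation*}
For each $\theta\geq T$ apply Jensen's inequality to the expectation, and use~\eqref{eq:tail}, \eqref{eq:log} and $\mathcal E(\theta)\geq\mathcal E(T)$. The right side is then at least
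\begin{equation*}
\rho\int_T^\infty e^{-\rho\theta+\mathcal E(T)/d-C}\,d\theta=e^{-\rho T+\mathcal E(T)/d-C}.
\end{equation*}
Taking logarithms proves the lemma. \qed
\end{proof}

Call a pair $(x,\delta)\geq0$ \emph{$\kappa$-stationary} if, for all $i$ and $l$,
\begin{equation}
\label{eq:approx}
|Hx|\leq\kappa,\qquad(Ax)_i\leq b_i+\kappa,\qquad t\cdot x+b\cdot\delta\leq d+\kappa,\qquad c\cdot x_l\geq d_l\gamma_l(\delta)-\kappa.
\end{equation}
We use Hoffman's bound~\cite{hoffman}: the distance from a point to the solution set of a fixed feasible system of finitely many linear inequalities is at most a constant times its largest violation.

\begin{lemma}
\label{lem:static}
If $\kappa\leq1$, every $\kappa$-stationary pair is within $C\sqrt\kappa$ of a stationary equilibrium.
\end{lemma}
\begin{proof}
Let $(x,\delta)$ be $\kappa$-stationary and write $\gamma_l=\gamma_l(\delta)$. As $b\cdot\delta\leq d+1$, we have $1/C\leq\gamma_l\leq C$. Fix a stationary equilibrium $(x^o,\delta^o)$, and note that $t\cdot x^o+b\cdot\delta^o=d$. By Hoffman's bound, $x$ is within $C\kappa$ of a circulation. The definition of $\gamma_l(\cdot)$ therefore gives
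\begin{align*}
d_l\gamma_l&\leq c\cdot x_l+\kappa\leq\gamma_l^o\,(t+A^\top\delta^o)\cdot x_l+C\kappa,\\
d_l\gamma_l^o&=c\cdot x_l^o\leq\gamma_l\,(t+A^\top\delta)\cdot x_l^o.
\end{align*}
Divide these by $\gamma_l^o$ and $\gamma_l$ respectively, and sum over $l$:
\begin{equation*}
\sum_ld_l\left(\frac{\gamma_l}{\gamma_l^o}+\frac{\gamma_l^o}{\gamma_l}\right)\leq t\cdot x+b\cdot\delta^o+t\cdot x^o+b\cdot\delta+C\kappa\leq2d+C\kappa.
\end{equation*}
Since $z+1/z-2=(z-1)^2/z$, it follows that $|\gamma_l-\gamma_l^o|\leq C\sqrt\kappa$ for all $l$. So $(x,\delta)$ violates the following linear system by at most $C\sqrt\kappa$:
\begin{gather*}
x,\delta\geq0,\qquad Hx=0,\qquad Ax\leq b,\qquad t\cdot x+b\cdot\delta\leq d,\\
c\cdot x_l\geq d_l\gamma_l^o,\qquad c\cdot y\leq\gamma_l^o\,(t+A^\top\delta)\cdot y,
\end{gather*}
where $l$ ranges over the types and $y$ over a finite set of generators of the type $l$ circulations. The pair $(x^o,\delta^o)$ solves this system. Any solution satisfies
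\begin{equation*}
d\leq\sum_l\frac{c\cdot x_l}{\gamma_l^o}\leq\sum_l(t+A^\top\delta)\cdot x_l\leq t\cdot x+b\cdot\delta\leq d.
\end{equation*}
Equality holds throughout, and in the first two steps it holds for each $l$. Thus every solution is a stationary equilibrium, and Hoffman's bound completes the proof. \qed
\end{proof}

\begin{lemma}
\label{lem:window}
Let $a\geq0$ and $1\leq W\leq1/\rho$. Let $\bar x$ and $\bar\delta$ be the average starting rates and delays over the window $(a,a+W]$, and let $\omega=\int_a^{a+W}|\delta'|$. Then $(\bar x,\bar\delta)$ is $C\kappa$-stationary, where $\kappa=1/W+\rho W+\omega$.
\end{lemma}
\begin{proof}
The activities which a player starts in the window are consecutive. The numbers of them which begin in a state $s$ and which end in $s$ differ by at most one, so $|H\bar x|\leq C/W$. At most $b_iW+d$ mass arrives at booth $i$ in the window, which gives the second inequality in~\eqref{eq:approx}. The total waiting time in the window is $Wb\cdot\bar\delta$. The activities started in the window have total working time $Wt\cdot\bar x$, and all but the last of each player's activities end inside it. So $W(t\cdot\bar x+b\cdot\bar\delta)\leq d(W+\tau_{\max})$, which is the third inequality.

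The fourth is trivial if $\omega>1$, so let $\omega\leq1$. Fix a type $l$, define $M$ as in Lemma~\ref{lem:value}, and put
\begin{equation*}
v_s=e^{\rho a}V_s,\qquad R=e^{\rho a}\left(M(a)-M(a+W)\right)\leq CW.
\end{equation*}
By~\eqref{eq:tight}, a player's expected discounted reward from the activities started in the window is the expected drop in her value, from her first start after $a$ to her first start after $a+W$. These starts are within $\Delta$ of $a$ and $a+W$. By~\eqref{eq:span},
\begin{equation}
\label{eq:earned}
W\,c\cdot\bar x_l\geq d_l(R-C).
\end{equation}

To bound $R$ from below, take a type $l$ circulation $y$ with $(t+A^\top\bar\delta)\cdot y=1$ and $c\cdot y=\gamma_l(\bar\delta)$. As $t\cdot y\leq1$, we have $|y|\leq C$. Activity $j$, if started in the window, lasts at most $\xi_j=(A^\top\bar\delta)_j+\omega+\tau\leq C$. Write $\E^j$ for the expectation over its outcome $(s',\tau)$. For $\theta$ in the window, \eqref{eq:bellman} and monotonicity give
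\begin{equation*}
v_{s(j)}(\theta)\geq(1-C\rho W)c_j+\E^jv_{s'}(\theta+\xi_j).
\end{equation*}
Multiply by $y_j$, sum over $j$, and integrate over the window. Since $Hy=0$, we have $\sum_jy_jv_{s(j)}(\theta)=\sum_jy_j\E^jv_{s'}(\theta)$. Hence
\begin{align*}
W(1-C\rho W)\gamma_l(\bar\delta)&\leq\sum_jy_j\,\E^j\int_a^{a+W}\left[v_{s'}(\theta)-v_{s'}(\theta+\xi_j)\right]d\theta\\
&=\sum_jy_j\,\E^j\int_0^{\xi_j}\left[v_{s'}(a+r)-v_{s'}(a+W+r)\right]dr\leq(1+C\omega)(R+C).
\end{align*}
The last step uses~\eqref{eq:span} and $\sum_jy_j\E^j\xi_j=1+\omega|y|$. Thus $R\geq W\gamma_l(\bar\delta)-CW\kappa$, and \eqref{eq:earned} gives the fourth inequality. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The delays are bounded, $\delta_i'\geq-1$, and average rates over intervals of length at least 1 are bounded. So the three estimates are trivial unless $\epsilon\leq\min(\rho_0,1/16)$, which we assume.

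For $z\in[0,1]$ we have $\varphi(1-z)\geq z^2/2$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:entropy},
\begin{equation*}
\int_0^T|\delta_i'|=\delta_i(T)+2\int_0^T(\delta_i')^-\leq C+C\sqrt{T\mathcal E(T)}\leq CT\epsilon^{1/2}.
\end{equation*}
This is the first estimate.

Split $(0,T]$ into windows of a common length $W\in[\epsilon^{-1/4},2\epsilon^{-1/4}]$. Then $\rho W\leq2\epsilon^{3/4}\leq1$. By the first estimate, the mean of $\omega$ over the windows is at most $CW\epsilon^{1/2}$. So the mean of $\kappa$ is at most $C\epsilon^{1/4}$, and the mean of $\sqrt\kappa$ is at most $C\epsilon^{1/8}$. By Lemmas~\ref{lem:static} and~\ref{lem:window}, in each window $(\bar x,\bar\delta)$ is within $C\sqrt\kappa$ of a stationary equilibrium. (If $\kappa$ is too large for Lemma~\ref{lem:static}, this holds by boundedness.) Throughout the window, $|\delta(\theta)-\bar\delta|\leq\min(\omega,C)\leq C\sqrt\kappa$. Averaging over the windows gives the second estimate. It also gives the third, because $X^o$ is convex.

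Finally, let $r_l(T)$ be the expected reward paid to a type $l$ player by time $T$. Then $|r_l(T)-T\,c\cdot\bar x_l(T)/d_l|\leq C$, so $|r_l(T)-T\gamma_l^o|\leq C+CT(\rho+1/T)^{1/8}$ for all $T>0$. The payoff equals $\rho^2\int_0^\infty e^{-\rho T}r_l(T)\,dT$. Substituting $T=z/\rho$ shows that it is within $C\rho^{1/8}$ of $\gamma_l^o$ when $\rho\leq1$. \qed
\end{proof}

\subsection{Sunspots}

Inequality~\eqref{eq:envelope} holds because an earlier player can make the same choice as a later one. She cannot do so if that choice depends on a coin which has not yet been tossed. Players may then gather and wait for the coin. While they wait their time is worth nothing, so they are willing to form the very queues that make the coin worth waiting for.

\begin{theorem}
\label{thm:sunspot}
Consider the game of Section~\ref{sec:depots}, whose stationary equilibrium is optimal and gives each player the reward rate $1/74$. Let $0<30\rho\leq p\leq1/2$. There is a sunspot equilibrium, using coins with probabilities $p$ and $1-p$, in which every player has long-run reward rate $1/P$ for every outcome of the coins. Its payoff tends to $1/P$ as $\rho\to0$.
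\end{theorem}
\begin{proof}
A coin is tossed for depot 0 at the times $P/4+nP$, and for depot 1 at the times $3P/4+nP$, where $n=0,1,\ldots$. It selects one of the two rings of that depot.

\emph{The strategy.} At the time $\sigma$ of a toss for her depot, each player starts a job on the selected ring. At other times she pauses or runs errands, which are organized in waves. \emph{Wave $k$} on a ring, for an integer $k\geq0$, is a mass of 2 which joins booth $k\bmod q$ of that ring at a constant rate during $[k,k+1]$. Every wave is sent on every ring, except that waves $\sigma,\ldots,\sigma+48$ are cancelled on the ring selected at time $\sigma$.

Wave $k$ is staffed by depot 1 if $k\bmod P<P/2$, and by depot 0 otherwise. The players of each depot split at random into 12 squads of mass 2, one for each of the four rings and each residue of $k$ modulo 3. A player who entered the game at time $\xi\in[0,1]$ joins wave $k$ at time $k+\xi$.

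\emph{The queues.} Wave $k$ builds a queue during $[k,k+1]$, which empties at $k+2$. Its members are back by $k+3$, in time for the next wave of their squad. The ring selected at $\sigma$ is free of waves during $[\sigma+1,\sigma+49]$. In this interval the players on the job reach it at rate $24/48$. They visit each booth twice, so each booth receives rate 1 and no queue forms. They are back at $\sigma+U+49\leq\sigma+98$. As $P/4\geq100$, the job of a depot does not overlap the waves it staffs. So the strategy is feasible, it uses only past coins, and condition~1 holds with these queues. Each player completes exactly one job in each period of length $P$.

\emph{The rings are traps.} Suppose a player reaches a ring at a time in $[k+1,k+2)$, and waves $k,\ldots,k'-1$ are all sent on it, where $k\leq k'\leq k+q$. We claim that
\begin{equation}
\label{eq:trap}
\text{she leaves the ring no earlier than }k'+1.
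\end{equation}
In her first lap she arrives at booth $k\bmod q$ no earlier than $k+1$. She is then behind wave $k$, and leaves no earlier than $k+2$. This puts her behind wave $k+1$ at the next booth, and so on. At least $q$ further booths follow booth $k\bmod q$ on her route, which proves the claim.

\emph{Optimality.} For a player at depot $g$ at time $\theta$, let $\sigma$ be the toss time of that depot with
\begin{equation}
\label{eq:sigma}
\sigma-P+49\leq\theta<\sigma+49.
\end{equation}
Put $\beta=e^{-\rho P}$ and $\psi=\E\,e^{-\rho(U+49)}$, and define the nonincreasing function
\begin{equation*}
G_g(\theta)=\frac{\psi\,e^{-\rho\sigma}}{1-\beta}.
\end{equation*}
The strategy above earns exactly $G_g$ evaluated at the time of entry. We show that for any option started at depot $g$ at time $\theta$, the expected discounted reward, plus the expected value of $G$ on next reaching a depot, is at most $G_g(\theta)$. This holds conditionally on any history and allows pauses on the way. Summing over successive visits to the depots then shows that no strategy earns more.

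Pauses and errands satisfy the inequality because $G_g$ is nonincreasing. A transfer ends at a time at least $\theta+P\geq\sigma+49$, so the toss time associated with its end is later than $\sigma$. A job started at $\theta\geq\sigma$ ends no earlier than $\sigma+U+49\geq\sigma+50$. It therefore yields at most
\begin{equation*}
e^{-\rho\sigma}\left(\psi+\frac{\psi\beta}{1-\beta}\right)=G_g(\theta).
\end{equation*}

It remains to consider a job started at $\theta<\sigma$. The player reaches her ring at a time in $[k+1,k+2)$ for some integer $k\geq0$, and $k\geq\sigma-P+49$ by~\eqref{eq:sigma}. No wave from $k$ to $\sigma-1$ is cancelled on her ring. By~\eqref{eq:trap}, or trivially if $k>\sigma$, she leaves it no earlier than $\sigma+1$. So she finishes no earlier than $\sigma+50$. She chose her ring before the toss at $\sigma$, so with conditional probability at least $p$ the other ring is selected. In that case no wave from $k$ to $\sigma+P-1$ is cancelled on her ring. Since $q=2P$, the same argument shows that she finishes no earlier than $\sigma+P+50$. The job therefore yields at most
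\begin{equation*}
(1-p+p\beta)\,e^{-\rho\sigma}\left(e^{-50\rho}+\frac{\psi\beta}{1-\beta}\right).
\end{equation*}
By Jensen's inequality $\psi\geq e^{-74\rho}$. As $\rho\leq1/60$, we get $e^{-50\rho}/\psi\leq e^{24\rho}\leq1+30\rho\leq1+p$. The last display is thus at most
\begin{equation*}
\bigl(1-p(1-\beta)\bigr)\bigl(1+p(1-\beta)\bigr)\,G_g(\theta)<G_g(\theta).
\end{equation*}
So the strategy is optimal. Its payoff is the mean of $\rho G_g$ at entry, which tends to $1/P$ as $\rho\to0$. \qed
\end{proof}

This equilibrium is not a lottery over dynamic equilibria. By Theorem~\ref{thm:main}, for small $\rho$ every dynamic equilibrium of the same game has a payoff close to $1/74$.

\subsection{Price of Anarchy}

Let there be a single type, and let $x^*$ maximize $c\cdot x$ over the circulations with $Ax\leq b$ and $t\cdot x\leq d$. The mass constraint is an inequality because players may pause. For a class of equilibria, we define the price of anarchy of a game with patient players as
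\begin{equation*}
\limsup_{\rho\to0}\ \sup\frac{c\cdot x^*/d}{\text{payoff}},
\end{equation*}
where the supremum is over the equilibria in the class with discount rate $\rho$. The game has to be fixed first, since at a fixed exponential discount rate even stationary equilibria can be arbitrarily inefficient~\cite{ldc}.

\begin{corollary}
\label{cor:poa}
Consider games with one type which satisfy Assumptions~\ref{as:rewards} and~\ref{as:durations}.
\begin{enumerate}
\item For dynamic equilibria, the supremum of the price of anarchy over all games is 2.
\item For sunspot equilibria, the price of anarchy of a game with $I$ resources is at most $I+1$. For the games of Section~\ref{sec:depots} it is at least $I/592$.
\end{enumerate}
\end{corollary}
\begin{proof}
For any constant $\delta\geq0$, the definition of $\gamma$ gives
\begin{equation}
\label{eq:opt}
c\cdot x^*\leq\gamma(\delta)\,(d+b\cdot\delta).
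\end{equation}
By Theorem~\ref{thm:main}, the price of anarchy for dynamic equilibria equals the stationary ratio $c\cdot x^*/(d\gamma^o)$. This is at most 2, as in~\cite{cd}, by~\eqref{eq:opt} and $b\cdot\delta^o\leq d$. The games in the proof of \cite[Proposition~2]{cd} have one state, two activities of unit duration and one booth, and their ratios approach 2.

In a sunspot equilibrium $\delta_i(\theta)\leq\hat\delta_i=d/b_i$ at all times. Let a player ignore the coins and follow a stationary policy which has reward rate $\gamma(\hat\delta)$ under the constant delays $\hat\delta$. She receives each reward no later than she would under those delays. So the equilibrium payoff is at least $\gamma(\hat\delta)-o(1)$ as $\rho\to0$, uniformly over the equilibria. As $b\cdot\hat\delta=Id$, the upper bound follows from~\eqref{eq:opt}. The lower bound is Theorem~\ref{thm:sunspot}, since $P/74=I/592$. \qed
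\end{proof}

\section{Discussion}
\label{sec:discussion}

Theorem~\ref{thm:main} justifies the stationarity assumption of~\cite{cd} for patient players who face no aggregate uncertainty. Program~\eqref{eq:program} gives their payoffs in every equilibrium and from every bounded entry distribution. The system being closed matters in the proof: it bounds the delays, and so the value of a head start. The statement about rates has to concern averages, since players who never queue can keep an uneven initial distribution forever. We do not claim that the exponent $1/8$ is optimal, or that the delays converge as $\theta\to\infty$ for a fixed $\rho>0$.

Theorem~\ref{thm:sunspot} shows that the absence of aggregate uncertainty is essential, and that surprises of probability $O(\rho)$ per period are enough to overturn the conclusion. The game is artificial, and its errands are run by players who are indifferent to them. Indifference alone does not cause the loss, because Theorem~\ref{thm:main} applies to the same game. We do not know whether the loss can persist when waiting in a queue has a small direct cost, or whether it can occur in the ride-hailing model.

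It also remains open whether Theorem~\ref{thm:main} holds with negative rewards, for which $Q_j$ need not be monotone, and whether it holds when surprises occur at a rate much smaller than $\rho$.

\end{document}
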